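# WEIGHTED SUMS OF NUCLEAR NORMS RECOVER LOW-n-RANK TENSORS FROM LINEARLY MANY DESIGNED MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The usual convex relaxation of low-n-rank tensor recovery minimizes the sum of the nuclear norms of the unfoldings. For tensors of order $N\ge3$, side $n$ and n-rank at most $r$, it needs $rn^{N-1}$ measurements to be equivalent to the original problem. We show that this barrier disappears when each unfolding is multiplied by a weight matrix, and the weights and measurements are designed together, independently of the unknown tensor. With weights of condition number at most $\kappa$, where $1\le\kappa\le(n/r)^{(N-2)/2}$, the least number of measurements that gives equivalence is of order $rn^{N-1}/\kappa^2$. With unrestricted weights, $O(nr^2+r^N)$ measurements recover all such tensors, with an error constant independent of $n$. Implied constants depend only on $N$. Any one fixed tensor is recovered with high probability from exactly $r^N+Nr(n-r)$ measurements, the number of degrees of freedom. We also show that the weights, the design and the sum are all needed.

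**Key words:** *low-n-rank tensor recovery; weighted nuclear norm; null space property; restricted isometry property*

**Mathematics Subject Classification:** *15A69, 90C22, 90C25, 94A12*

## 1 Introduction

A basic fact of compressed sensing is that convex relaxation costs few extra measurements. For example, an $n\times n$ matrix of rank $r$ has $O(nr)$ degrees of freedom, and nuclear norm minimization recovers all such matrices from $O(nr)$ linear measurements [4, 17].

For a tensor $\mathcal W$ of order $N$ and side $n$, the corresponding model is the low-n-rank tensor recovery problem

$$\min_{\mathcal X}\ n\text{-rank}(\mathcal X)\quad\text{s.t. }\ \mathscr A(\mathcal X)=\mathscr A(\mathcal W).\tag{LTR}$$

Here $\mathscr A$ is a linear map into $\mathbb R^M$, and the n-rank is the list of ranks of the unfoldings $\mathcal X_{\langle i\rangle}$. The standard convex relaxation [8, 10] is

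$$\min_{\mathcal X}\ \sum_{i=1}^N\|\mathcal X_{\langle i\rangle}\|_*\quad\text{s.t. }\ \mathscr A(\mathcal X)=\mathscr A(\mathcal W).\tag{LTP}$$

Zhang and Huang [23] asked when these problems are equivalent. They studied a null space property, an s-n-good condition and a restricted isometry property (RIP). One would like equivalence to hold with about $nr+r^N$ measurements, which suffice for (LTR).

This is impossible for (LTP). Mu, Huang, Wright and Goldfarb [12] proved that it needs $\Omega(rn^{N-1})$ Gaussian measurements. This is an instance of a general principle for generic measurements: a combination of norms does no better, in order, than its best member [9, 13].

Other relaxations have therefore been sought. The square norm [12] needs $O(r^{\lfloor N/2\rfloor}n^{\lceil N/2\rceil})$ Gaussian measurements. Sums of squares complete incoherent orthogonal third order tensors from about $rn^{3/2}$ entries [14], and theta norms were proposed in [16]. The tensor nuclear norm is NP-hard to compute [7]. For Gaussian measurements, the preprint [3] states a guarantee linear in $n$ for a nonconvex method, whereas [11] gives evidence that polynomial time requires about $n^{N/2}$ measurements.

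When the measurements may be designed, counts linear in $n$ are known for special decoders. A fixed tensor can be rebuilt by linear algebra from crosses [22] or sketches [20]. Under conditions on its factors, it can also be rebuilt by matrix recoveries followed by eigendecompositions [19]. Forbes and Shpilka [6] gave a uniform algebraic decoder for noiseless data. The closest result on a single convex program appears to be that of Cifuentes and Li [5], who treat rank-one completion by semidefinite programming. For general n-rank, we know of no earlier tractable convex relaxation proved equivalent to (LTR) with a number of measurements linear in $n$.

We show that a small change in (LTP) gives such a relaxation:

$$\min_{\mathcal X}\ f_S(\mathcal X):=\sum_{i=1}^N\|\mathcal X_{\langle i\rangle}S_i\|_*\quad\text{s.t. }\ \mathscr A(\mathcal X)=\mathscr A(\mathcal W).\tag{WLTP}$$

The matrices $S_i$ and the map $\mathscr A$ are chosen together, without knowledge of $\mathcal W$. For $N\ge3$, with implied constants depending only on $N$, we prove the following.

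- If the weights have condition number at most $\kappa\le(n/r)^{(N-2)/2}$, the least number of measurements giving equivalence is of order $rn^{N-1}/\kappa^2$ (Corollary 6.2). It is attained with an error constant independent of $n$ and $r$.
- With unrestricted weights, $O(nr^2+r^N)$ measurements give equivalence, with an error constant $O(r^{N-1})$ (Theorem 5.3). This count has optimal order when $r$ is bounded or $r^{N-2}\ge n$. It is always within a factor $O(r)$ of optimal.
- A fixed tensor is recovered with high probability from $r^N+Nr(n-r)$ measurements, and no smaller number suffices (Theorem 5.4).

A single weighted nuclear norm needs $n^{N-1}$ measurements however they are designed (Theorem 6.1). In this setting, therefore, the sum beats each of its members by a power of $n$.

Several ingredients come from earlier work. Weighted nuclear norms were used for nonuniform matrix sampling in [18]. Nested measurements, decoded in successive stages, are due to Bahmani and Romberg [2] for sparse low-rank matrices, and recursive tensor sketches appear in [1]. The pattern in Theorem 5.4 is a cross in the sense of [22], taken in random bases.

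Section 2 fixes notation, and Section 3 proves the matrix inequality on which our constructions rest. Section 4 gives an RIP condition for equivalence. Section 5 gives a subspace condition that needs fewer measurements. Lower bounds are in Section 6, and conclusions in Section 7.

## 2 Preliminaries

Throughout, $N\ge3$, $n\ge2$, $1\le r\le n$, $\mathbf T=(\mathbb R^n)^{\otimes N}$ and $J=n^{N-1}$. The columns of $\mathcal X_{\langle i\rangle}\in\mathbb R^{n\times J}$ are ordered lexicographically, and $\times_i$ is the mode-$i$ product. We write $\|\cdot\|$ for the operator norm, and $C_N$ for constants depending only on $N$.

As in [23], a tensor is *r-n-rank* if all its unfoldings have rank at most $r$. Slices and contractions of such a tensor are again r-n-rank. We call $\mathcal W$ *recoverable by* (LTR) if no other feasible tensor has n-rank componentwise at most that of $\mathcal W$. Problems (LTR) and (WLTP) are *equivalent* if every r-n-rank $\mathcal W$ is recoverable by (LTR) and is the unique solution of (WLTP).

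A weight $S_i$ is any matrix with $J$ rows. Replacing it by $(S_iS_i^T)^{1/2}$ does not change $f_S$. Thus (WLTP) is a semidefinite program with blocks of the same size as for (LTP). Put

$$\kappa(S)=\max_i\sqrt{\lambda_{\max}(S_iS_i^T)/\lambda_{\min}(S_iS_i^T)},$$

with $\kappa(S)=\infty$ if some $S_iS_i^T$ is singular. Positive scalar weights have $\kappa(S)=1$.

**Definition 2.1.** The pair $(\mathscr A,S)$ is *$\Lambda$-stable at* $\mathcal W$ if, for all $\mathcal Y\in\mathbf T$,

$$\|\mathcal Y\|_F\le\Lambda\Big(\|\mathscr A(\mathcal Y)\|_2+r^{-1/2}\big[f_S(\mathcal W+\mathcal Y)-f_S(\mathcal W)\big]_+\Big).\tag{2.1}$$

It is *$(r,\Lambda)$-stable* if this holds at every r-n-rank $\mathcal W$.

To fix the scale of the noise, we call $\mathscr A$ *normalized* if $C_N^{-1}\|\mathcal X\|_F\le\|\mathscr A(\mathcal X)\|_2\le C_N\|\mathcal X\|_F$ for all r-n-rank $\mathcal X$.

**Proposition 2.2.** *(i) If the pair is stable at $\mathcal W$, then $\mathcal W$ is the unique solution of* (WLTP). *If it is $(r,\Lambda)$-stable, then* (LTR) *and* (WLTP) *are equivalent.*

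*(ii) Let $\mathcal W=\mathcal W'+\mathcal R$, where the pair is $\Lambda$-stable at $\mathcal W'$, and let $\|y-\mathscr A(\mathcal W)\|_2\le\eta$. If $\mathcal X$ minimizes $f_S$ within an additive error $\upsilon$ subject to $\|\mathscr A(\mathcal X)-y\|_2\le\eta$, then*

$$\|\mathcal X-\mathcal W\|_F\le\|\mathcal R\|_F+\Lambda\Big(2\eta+\|\mathscr A(\mathcal R)\|_2+\frac{f_S(\mathcal R)+\upsilon}{\sqrt r}\Big).$$

*Proof.* Uniqueness is immediate from (2.1). Under $(r,\Lambda)$-stability, two r-n-rank tensors with the same measurements are unique solutions of the same program, so they coincide. For (ii), note that $f_S(\mathcal X)\le f_S(\mathcal W')+f_S(\mathcal R)+\upsilon$, and apply (2.1) at $\mathcal W'$ to $\mathcal Y=\mathcal X-\mathcal W'$. □

Call a linear map $\Gamma$ on a matrix space *admissible* if

$$\tfrac12\|D\|_F^2\le\|\Gamma(D)\|_2^2\le\tfrac32\|D\|_F^2\quad\text{whenever rank}(D)\le122r.$$

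We use three known facts. Here $w(T)=\mathbb E\sup_{x\in T}\langle g,x\rangle$ is the Gaussian width.

**(F1)** There is an absolute integer $q$ with the following property. Put $t_0=\min\{n,qr\}$. For all integers $p\ge n$ and $t_0\le t\le n$, there is an admissible $\Gamma:\mathbb R^{n\times p}\to\mathbb R^{tp}$ with $\|\Gamma\|\le3\sqrt{n/t}$. For $t=n$, take the identity. Otherwise a Gaussian map works with positive probability, by [4, Theorem 2.3] and the standard bound on its norm [21, Section 7.3].

**(F2)** If $G$ has $m$ rows and independent $N(0,1/m)$ entries, and $T=-T$ is bounded, then

$$\mathbb E\sup_{x\in T}\big|\|Gx\|_2-\|x\|_2\big|\le Cw(T)/\sqrt m$$

for an absolute constant $C$ [21, Theorem 9.1.1].

**(F3)** The unit s-n-rank tensors of order $d\le N$ have width at most $C_N\sqrt{ns+s^d}$. This follows from Dudley's inequality and the bound $(3(d+1)/\epsilon)^{s^d+dns}$ on their $\epsilon$-covering number [15].

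Finally, we define *nested maps*. Let $m_{N+1}=1$, $m_N=n$ and $\Phi_{N+1}=1$, and let $\Gamma_N$ be the identity of $\mathbb R^{n\times1}$. Given maps $\Gamma_j:\mathbb R^{n\times m_{j+1}}\to\mathbb R^{m_j}$ for $j<N$, set

$$\Phi_j=\Gamma_j\circ(I_n\otimes\Phi_{j+1}),\qquad Z_j(\mathcal Y)=(I_n^{\otimes j}\otimes\Phi_{j+1})\mathcal Y,\qquad R_j=I_n^{\otimes(j-1)}\otimes\Phi_{j+1}^T.$$

Thus $\Phi_j$ compresses modes $j,\dots,N$, and $Z_N(\mathcal Y)=Z_{N-1}(\mathcal Y)=\mathcal Y$. The mode-$j$ unfolding of $Z_j(\mathcal Y)$ is $\mathcal Y_{\langle j\rangle}R_j$, a row of $n^{j-1}$ blocks of size $n\times m_{j+1}$. Applying $\Gamma_j$ to each block gives $Z_{j-1}(\mathcal Y)$.

## 3 Null Space Property

We begin with a robust null space property, proved by the usual block decomposition [17].

**Lemma 3.1.** *If $\Gamma$ is admissible, then every $D$ satisfies*

$$\sum_{k>2r}\sigma_k(D)\ge4\sqrt r\,\big(\|D\|_F-\sqrt2\,\|\Gamma(D)\|_2\big).$$

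*Proof.* Denote the left side by $\sigma$. Let $D_0$ consist of the first $122r$ terms of the singular value decomposition (SVD) of $D$. Let $D_1,D_2,\dots$ be the following groups of $120r$ terms. For $j\ge1$, each singular value in $D_j$ is at most the mean of the $120r$ values preceding that group. Hence $\sum_{j\ge1}\|D_j\|_F\le\sigma/\sqrt{120r}$. Admissibility gives

$$\|D_0\|_F\le\sqrt2\,\|\Gamma(D_0)\|_2\le\sqrt2\,\|\Gamma(D)\|_2+\sqrt3\sum_{j\ge1}\|D_j\|_F.$$

The claim follows because $(1+\sqrt3)/\sqrt{120}<1/4$. □

The next lemma concerns a matrix with two blocks, of which only the first is measured. Part (ii) is the key point. If the second block is small relative to the first, a change in it can lower the nuclear norm only slightly, while leaving the column space is still penalized at a constant rate.

**Lemma 3.2.** *Let $[Z,B]$ have rank at most $r$, and let $P^\perp$ project onto the orthogonal complement of its column space. Let $\Gamma$ be admissible on matrices of the size of $Z$. For any $D,E$, put*

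$$\Delta=\|[Z+D,\,B+E]\|_*-\|[Z,B]\|_*.$$

*(i) We have $\Delta\ge\sqrt r\,\big(\|D\|_F-4\|\Gamma(D)\|_2-\|E\|_F\big)$.*

*(ii) If $\|B^Tx\|_2\le\theta\|Z^Tx\|_2$ for all $x$, where $0\le\theta\le1/2$, then*

$$\Delta\ge\sqrt r\,\big(\|D\|_F-4\|\Gamma(D)\|_2-\theta\|E\|_F\big)+\tfrac14\|P^\perp E\|_*.$$

*Proof.* Let $[Z,B]=U\Sigma V^T$ be a reduced SVD, and split $V^T=[V_1^T,V_2^T]$ according to the blocks. Put

$$F=P^\perp[D,E](I-VV^T),\qquad g=\|F\|_*.$$

The subgradient inequality for the nuclear norm gives

$$\Delta\ge\langle UV^T,[D,E]\rangle+g\ge g-\sqrt r\,\|D\|_F-\sqrt r\,\|V_2\|\,\|E\|_F.\tag{3.1}$$

The matrix $[D,E]-F$ has rank at most $2r$. So $D$ is within nuclear distance $g$ of a matrix of rank at most $2r$, and Lemma 3.1 yields

$$g\ge4\sqrt r\,\big(\|D\|_F-\sqrt2\,\|\Gamma(D)\|_2\big).\tag{3.2}$$

For (i), replace $g$ by $g/2$ in (3.1), and use (3.2) and $\|V_2\|\le1$.

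For (ii), every vector $Vc$ has the form $(Z^Tx,B^Tx)$, so $\|V_2\|\le\theta$. The second block of $F$ is

$$P^\perp E-P^\perp DV_1V_2^T-P^\perp EV_2V_2^T.$$

Its middle term has rank at most $r$. Therefore

$$g\ge(1-\theta^2)\|P^\perp E\|_*-\theta\sqrt r\,\|D\|_F\ge\tfrac34\|P^\perp E\|_*-\tfrac12\sqrt r\,\|D\|_F.\tag{3.3}$$

Two thirds of (3.2) plus one third of (3.3) gives

$$g\ge\tfrac52\sqrt r\,\|D\|_F-4\sqrt r\,\|\Gamma(D)\|_2+\tfrac14\|P^\perp E\|_*.$$

Substituting this in (3.1) proves (ii). □

## 4 Restricted Isometry Property

Our first construction assigns one nuclear norm to each stage of a nested map. The resulting inequalities telescope.

**Theorem 4.1.** *Let $\Gamma_1,\dots,\Gamma_{N-1}$ be admissible and let $\mathscr A=\Phi_1$. Put $\varepsilon=4^{-N}$ and*

$$S_j=4^{-j}[R_j,\ \varepsilon I_J]\quad(1\le j<N),\qquad S_N=\varepsilon I_J.$$

*Then $\mathscr A$ is normalized and $(\mathscr A,S)$ is $(r,4^N)$-stable.*

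*Proof.* A block of a matrix has rank at most that of the matrix. Hence applying $\Gamma_j$ to each of $n^{j-1}$ blocks is again an admissible map. For r-n-rank $\mathcal X$, the matrix $\mathcal X_{\langle j\rangle}R_j$ has rank at most $r$. Each passage from $Z_j(\mathcal X)$ to $Z_{j-1}(\mathcal X)$ therefore changes the squared norm by a factor in $[1/2,3/2]$. Thus $\mathscr A$ is normalized.

Let $\mathcal W$ be r-n-rank, let $\mathcal Y\in\mathbf T$, and put $d_j=\|Z_j(\mathcal Y)\|_F$. Then $d_0=\|\mathscr A(\mathcal Y)\|_2$ and $d_{N-1}=\|\mathcal Y\|_F$. For $j<N$, apply Lemma 3.2(i) with

$$[Z,B]=\mathcal W_{\langle j\rangle}[R_j,\varepsilon I],\qquad[D,E]=\mathcal Y_{\langle j\rangle}[R_j,\varepsilon I].$$

When $\mathcal W$ is replaced by $\mathcal W+\mathcal Y$, the $j$th term of $f_S$ thus changes by at least

$$4^{-j}\sqrt r\,\big(d_j-4d_{j-1}-\varepsilon\|\mathcal Y\|_F\big).$$

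By the subgradient inequality, the last term changes by at least $-\varepsilon\sqrt r\,\|\mathcal Y\|_F$. Summing gives

$$\frac{f_S(\mathcal W+\mathcal Y)-f_S(\mathcal W)}{\sqrt r}\ge4^{-(N-1)}d_{N-1}-d_0-\tfrac43\varepsilon\|\mathcal Y\|_F\ge4^{-N}\|\mathcal Y\|_F-\|\mathscr A(\mathcal Y)\|_2.$$

This implies (2.1). □

**Theorem 4.2.** *For every $\kappa\ge1$, there is an $(r,4^N)$-stable pair with $\mathscr A$ normalized, $\kappa(S)\le\kappa$ and*

$$M\le C_N\Big(\frac{rn^{N-1}}{\kappa^2}+nr^{N-1}\Big).$$

*Proof.* Suppose first that $\kappa<12^N$. Take $S_i=I$ and $\mathscr A(\mathcal X)=(\Gamma(\mathcal X_{\langle i\rangle}))_{i\le N}$, with $\Gamma$ from (F1) for $p=J$ and $t=t_0$. This map is normalized and has $M\le Nqrn^{N-1}$. Lemma 3.2(i), with $B=E=0$, shows that the pair is $(r,4)$-stable.

Now suppose that $\kappa\ge12^N$, and put

$$t=\max\Big\{t_0,\ \big\lceil n(12^N/\kappa)^{2/(N-2)}\big\rceil\Big\}\le n.$$

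Use (F1) to choose a nested map with $m_j=tm_{j+1}$ for $2\le j<N$ and $m_1=t_0m_2$. Theorem 4.1 applies, and

$$M=t_0\,n\,t^{N-2}\le C_N\,rn\big(r^{N-2}+n^{N-2}/\kappa^2\big).$$

Moreover, $\|R_j\|=\|\Phi_{j+1}\|\le(9n/t)^{(N-2)/2}$ for $j\ge1$. Hence

$$\kappa(S)\le2\cdot4^N(9n/t)^{(N-2)/2}\le12^N(n/t)^{(N-2)/2}\le\kappa.\qquad□$$

## 5 Subspace Condition and the Number of Measurements

### 5.1 Subspace condition

Each stage in Section 4 multiplies the number of measurements by at least a factor of order $r$. We avoid this by using all the column spaces of $\mathcal W$ at once.

Fix an r-n-rank $\mathcal W$. Let $P_i$ be the orthogonal projection onto the column space of $\mathcal W_{\langle i\rangle}$, and let $P_i^\perp=I-P_i$. Given matrices $\Omega_i,T_i$ with $J$ rows and $T_iT_i^T\succeq I$, put

$$d(\mathcal Y)=\sum_i\|\mathcal Y_{\langle i\rangle}\Omega_i\|_F,\qquad e(\mathcal Y)=\sum_i\|P_i^\perp\mathcal Y_{\langle i\rangle}T_i\|_*.$$

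**Theorem 5.1.** *Suppose that there are admissible maps $\Psi_i$ and numbers $K,L\ge1$ such that, for all $\mathcal Y$, $x$ and $i$:*

*(a)* $\ \sum_j\|\Psi_j(\mathcal Y_{\langle j\rangle}\Omega_j)\|_2\le K\|\mathscr A(\mathcal Y)\|_2$;

*(b)* $\ \|x^T\mathcal W_{\langle i\rangle}T_i\|_2\le K\|x^T\mathcal W_{\langle i\rangle}\Omega_i\|_2$;

*(c)* $\ \sum_j\|\mathcal Y_{\langle j\rangle}T_j\|_F\le L\big(d(\mathcal Y)+e(\mathcal Y)+\|\mathscr A(\mathcal Y)\|_2\big)$.

*Let $0<\varepsilon\le(8\sqrt r\,KL)^{-1}$ and $S_i=[\Omega_i,\varepsilon T_i]$. Then $(\mathscr A,S)$ is $\Lambda$-stable at $\mathcal W$ with $\Lambda=40\sqrt r\,KL/\varepsilon$. Also, $\mathcal W$ is recoverable by* (LTR).

*Proof.* Write $d=d(\mathcal Y)$, $e=e(\mathcal Y)$ and $\eta=\|\mathscr A(\mathcal Y)\|_2$. Let $\tau$ be the left side of (c), so that $\tau\ge\|\mathcal Y\|_F$.

Since $T_i$ has full row rank, $\mathcal W_{\langle i\rangle}S_i$ and $\mathcal W_{\langle i\rangle}$ have the same column space. By (b), Lemma 3.2(ii) applies in every mode with $\theta=\varepsilon K\le1/8$. Summing and using (a), we get

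$$f_S(\mathcal W+\mathcal Y)-f_S(\mathcal W)\ge\sqrt r\,d+\frac\varepsilon4e-4\sqrt r\,K\eta-\sqrt r\,\varepsilon^2K\tau.$$

By (c), the first two terms sum to at least $\frac\varepsilon4(\tau/L-\eta)$. The choice of $\varepsilon$ gives $\sqrt r\,\varepsilon^2K\le\varepsilon/(8L)$. Therefore

$$f_S(\mathcal W+\mathcal Y)-f_S(\mathcal W)\ge\frac{\varepsilon}{8L}\tau-5\sqrt r\,K\eta,$$

which implies (2.1).

For the last claim, suppose that $\mathcal X=\mathcal W+\mathcal Y$ is feasible and has n-rank at most that of $\mathcal W$. Then $\mathcal Y_{\langle i\rangle}\Omega_i$ has rank at most $2r$, so it vanishes by (a). By (b), $\mathcal W_{\langle i\rangle}\Omega_i$ has the same column space as $\mathcal W_{\langle i\rangle}$. The column space of $\mathcal X_{\langle i\rangle}$ contains this space, and equals it by the rank assumption. Thus $d=e=\eta=0$, and (c) gives $\mathcal Y=0$. □

### 5.2 Recovery of all tensors

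We now use a nested map whose stages all have the same output size. Its stages need not be admissible.

**Lemma 5.2.** *There are $b=b(N)\ge2^N$, an integer $m$ with $n\le m\le C_N(nr+r^{N-1})$, and maps $\Gamma_2,\dots,\Gamma_{N-1}$ with $m_2=\dots=m_{N-1}=m$, such that for $2\le j\le N$*

$$\|\Gamma_j(uv^T)\|_2\le b\,\|u\|_2\|v\|_2\quad\text{for all }u,v,\tag{5.1}$$

$$b^{-1}\|\mathcal X\|_F\le\|\Phi_j(\mathcal X)\|_2\le b\,\|\mathcal X\|_F\quad\text{for all r-n-rank }\mathcal X\text{ of order }N-j+1.\tag{5.2}$$

*Proof.* We use downward induction on $j$. In addition to (5.1), we require that

$$2^{j-N}\le\|\Phi_j(\mathcal X)\|_2\le2^{N-j}$$

on the set $\Sigma_j$ of unit $2^jr$-n-rank tensors of order $N-j+1$. Both requirements hold for $j=N$.

Given $\Phi_{j+1}$, let $T=(I\otimes\Phi_{j+1})\Sigma_j$. The slices of elements of $\Sigma_j$, and of their differences, are $2^{j+1}r$-n-rank. Hence $I\otimes\Phi_{j+1}$ is $2^{N-j-1}$-Lipschitz on $\Sigma_j$, and the norms of elements of $T$ lie in $[2^{j+1-N},2^{N-j-1}]$. The Sudakov–Fernique inequality and (F3) give $w(T)\le C_N\sqrt{nr+r^{N-1}}$.

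Take $m$ to be a sufficiently large multiple of $nr+r^{N-1}$, and let $\Gamma_j$ have independent $N(0,1/m)$ entries. By (F2) and Markov's inequality, with probability at least $2/3$ it changes each norm on $T$ by at most $2^{j-N}$. This gives the inductive requirement.

The unit rank-one $n\times m_{j+1}$ matrices have width at most $\sqrt n+\sqrt{m_{j+1}}\le2\sqrt m$. By (F2) again, (5.1) holds with constant $1+6C$ with probability at least $2/3$. Choose $\Gamma_j$ satisfying both events, and take $b=\max\{2^N,1+6C\}$. □

**Theorem 5.3.** *There is an $(r,C_Nr^{N-1})$-stable pair $(\mathscr A,S)$ with $\mathscr A$ normalized and*

$$M\le C_N(nr^2+r^N).$$

*In particular,* (LTR) *and* (WLTP) *are equivalent for this pair.*

*Proof.* Take the nested map of Lemma 5.2, and an admissible $\Psi:\mathbb R^{n\times m}\to\mathbb R^{t_0m}$ from (F1). Define

$$\Omega_i=\Phi_2^T,\qquad T_i=[R_i,I_J],\qquad\mathscr A(\mathcal X)=\big(\Psi(\mathcal X_{\langle i\rangle}\Phi_2^T)\big)_{i\le N}.$$

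Then $M\le Nqrm$, as required. If $\mathcal X$ is r-n-rank, each row of $\mathcal X_{\langle i\rangle}$ is an r-n-rank tensor of order $N-1$. So (5.2) and admissibility show that $\mathscr A$ is normalized.

Fix an r-n-rank $\mathcal W$. We verify the hypotheses of Theorem 5.1 with constants independent of $\mathcal W$.

*Step 1: Conditions (a) and (b).* Condition (a) holds with constant $\sqrt N$. The tensor $\mathcal B=x^T\mathcal W_{\langle i\rangle}$ and its slices are r-n-rank. By (5.2),

$$\|x^T\mathcal W_{\langle i\rangle}T_i\|_2\le(b+1)\|\mathcal B\|_F\le2b^2\|\Phi_2(\mathcal B)\|_2.$$

Thus we may take $K=2b^2$.

*Step 2: Components outside the column spaces.* Let $\mathcal Q\in\mathbf T$ and $2\le k\le N$. By (5.1), applying $\Gamma_k$ blockwise to a rank-one matrix multiplies its Frobenius norm by at most $b$. Expanding in an SVD gives

$$\|Z_{k-1}(\mathcal Q)\|_F\le b\,\|\mathcal Q_{\langle k\rangle}R_k\|_*.\tag{5.3}$$

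Fix $\mathcal Y$. Write $d=d(\mathcal Y)$, $e=e(\mathcal Y)$ and $e_j=\|P_j^\perp\mathcal Y_{\langle j\rangle}T_j\|_*$. For $1\le l\le N$, decompose $\mathcal Y=\mathcal Y^{(l)}+\sum_{j>l}\mathcal Y^{(l,j)}$, where

$$\mathcal Y^{(l)}=\mathcal Y\times_{l+1}P_{l+1}\cdots\times_NP_N,$$

$$\mathcal Y^{(l,j)}=\mathcal Y\times_{l+1}P_{l+1}\cdots\times_{j-1}P_{j-1}\times_jP_j^\perp.$$

Since $T_j$ contains $I_J$ as a block, $\|\mathcal Y^{(l,j)}\|_F\le e_j$.

Projections in modes up to $j$ commute with compression of the later modes. So the mode-$j$ unfolding of $Z_j(\mathcal Y^{(l,j)})$ is $P_j^\perp\mathcal Y_{\langle j\rangle}R_j$ multiplied on the right by an orthogonal projection. By (5.3),

$$\|Z_{j-1}(\mathcal Y^{(l,j)})\|_F\le b\,e_j.$$

For $l<k<j$, the mode-$k$ unfolding of $\mathcal Y^{(l,j)}$ has rank at most $r$. By (5.3), passing from $Z_k$ to $Z_{k-1}$ then multiplies the Frobenius norm by at most $b\sqrt r$. There are at most $N-2$ such steps. With $H=b^{N-1}r^{(N-2)/2}$, we obtain

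$$\|\mathcal Y-\mathcal Y^{(l)}\|_F\le e,\qquad\|Z_l(\mathcal Y)-Z_l(\mathcal Y^{(l)})\|_F\le He.\tag{5.4}$$

*Step 3: Condition (c).* Fixing the first $l$ indices of $\mathcal Y^{(l)}$ leaves an r-n-rank tensor, or a scalar if $l=N$. Hence (5.2) gives

$$b^{-1}\|\mathcal Y^{(l)}\|_F\le\|Z_l(\mathcal Y^{(l)})\|_F\le b\,\|\mathcal Y\|_F.\tag{5.5}$$

Take $l=1$ and note that $\|Z_1(\mathcal Y)\|_F\le d$. Then (5.4) and (5.5) give

$$\|\mathcal Y\|_F\le b(d+He)+e\le2bH(d+e).$$

For every $l$, it follows that

$$\|\mathcal Y_{\langle l\rangle}T_l\|_F\le\|Z_l(\mathcal Y)\|_F+\|\mathcal Y\|_F\le(b+1)\|\mathcal Y\|_F+He\le5b^2H(d+e).$$

Thus (c) holds with $L=5Nb^2H$.

Apply Theorem 5.1 with $\varepsilon=(8\sqrt r\,KL)^{-1}$. The weights do not depend on $\mathcal W$, and $\Lambda=320\,rK^2L^2\le C_Nr^{N-1}$. □

### 5.3 Recovery of a fixed tensor

Let $G_1,\dots,G_N$ be independent $n\times n$ standard Gaussian matrices. Denote row $a$ of $G_j$ by $g_{j,a}^T$. Let $\mathscr A(\mathcal X)$ list the following entries of $\mathcal X\times_1G_1\cdots\times_NG_N$:

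- those with all indices at most $r$;
- those with index $(a,\dots,a,k,a,\dots,a)$, where $a\le r<k$ and $k$ is in any position.

There are $r^N+Nr(n-r)$ such entries. Let $\Omega_i\in\mathbb R^{J\times r}$ have columns $\bigotimes_{j\ne i}g_{j,a}$ for $a=1,\dots,r$.

**Theorem 5.4.** *Let $0<\delta<1$, $\beta=2N^2n^2/\delta$ and $S_i=[\Omega_i,\beta^{-4N}I_J]$. For each fixed r-n-rank $\mathcal W$, with probability at least $1-\delta$, the pair $(\mathscr A,S)$ is $\beta^{8N}$-stable at $\mathcal W$. On this event, $\mathcal W$ is the unique solution of* (WLTP) *and is recoverable by* (LTR).

*Conversely, for any random pair with $M<r^N+Nr(n-r)$, there is an r-n-rank tensor that almost surely is recovered by neither problem.*

*Proof.* Put $t=\delta/(2N^2n)$, so that $\beta=n/t$. We use two elementary facts.

First, suppose each row of a $\rho\times\rho$ matrix is at distance at least $s$ from the span of the other rows. Then its inverse has norm at most $\sqrt\rho/s$.

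Second, let $B$ have $n$ rows and let $g$ be standard Gaussian. Then $\|B^Tg\|_2\ge t\|B\|_F/\sqrt n$ with probability at least $1-t$. To see this, project $g$ onto the top left singular vector of $B$.

Let $V$ be an orthonormal basis of the row space of $\mathcal W_{\langle i\rangle}$, of dimension $\rho\le r$. The first $\rho$ rows of $\Omega_i^TV$ are independent. Condition on all of them except row $a$, and choose a unit vector $\nu$ orthogonal to the others. The distance of row $a$ from their span is at least

$$\Big|\Big\langle V\nu,\ \bigotimes_{j\ne i}g_{j,a}\Big\rangle\Big|.$$

Contract one mode at a time and use the second fact. This quantity is at least $(t/\sqrt n)^{N-1}$, except with probability $(N-1)t$. By the first fact and a union bound, condition (b) holds in all modes with $T_i=I$ and $K=\beta^N$, except with probability $N^2nt$.

Let $G_j'$ consist of the first $r$ rows of $G_j$. The first fact and Markov's inequality show that, except with probability $3Nnt$, for all $j$,

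$$\|G_j\|\le\beta,\qquad\|G_j^{-1}\|\le\beta,\qquad\|G_j'u\|_2\ge\beta^{-1}\|u\|_2\quad(u\in\operatorname{range}P_j).$$

The total failure probability is at most $(N^2+3N)nt\le\delta$. Assume from now on that all these events hold.

Every entry of $G_i\mathcal Y_{\langle i\rangle}\Omega_i$ is measured. So (a) holds with $\Psi_i$ the identity and constant $N\beta\le K$.

For (c), put $\mathcal Y^0=\mathcal Y\times_1P_1\cdots\times_NP_N$. Telescoping gives $\|\mathcal Y-\mathcal Y^0\|_F\le e(\mathcal Y)$. The map $G_1'\otimes\dots\otimes G_N'$ is part of $\mathscr A$. It has norm at most $\beta^N$, and it is bounded below by $\beta^{-N}$ on $\bigotimes_j\operatorname{range}P_j$. Hence

$$\|\mathcal Y\|_F\le e(\mathcal Y)+\beta^N\big(\|\mathscr A(\mathcal Y)\|_2+\beta^Ne(\mathcal Y)\big).$$

Thus (c) holds with $L=2N\beta^{2N}$. Since $80N\sqrt r\le\beta^N$, Theorem 5.1 applies with $\varepsilon=\beta^{-4N}$ and gives $\Lambda\le\beta^{8N}$.

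For the converse, the tensors of n-rank exactly $(r,\dots,r)$ form a manifold of dimension $r^N+Nr(n-r)$. Fix a pair and one of the two problems. The recovered points of this manifold form a semialgebraic set on which $\mathscr A$ is injective. This set has dimension at most $M$, so it is null in the manifold. Fubini's theorem completes the proof. □

## 6 Relationship Among Weights, Measurements and the Sum

Our constructions use anisotropic weights, measurements matched to those weights, and more than one nuclear norm. If any one of these is removed, order $n^{N-1}$ measurements are needed again. Parts (i) and (ii) below compare $\mathcal W$ with its projection onto the range of $\mathscr A^*$, in the spirit of [13].

**Theorem 6.1.** *(i) If every r-n-rank tensor solves its problem* (WLTP), *then $M\ge rn^{N-1}/\kappa(S)^2$.*

*(ii) Fix any weights, not all zero, and let $\mathscr A$ have independent standard Gaussian entries. Some rank-one tensor solves its problem* (WLTP) *with probability at most $2N\sqrt{M/n^{N-1}}$.*

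*(iii) If only one weight is nonzero and every rank-one tensor is the unique solution of its problem* (WLTP), *then $M\ge n^{N-1}$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto the range of $\mathscr A^*$. Then $\Pi\mathcal W$ is feasible, so a solution $\mathcal W$ satisfies $f_S(\mathcal W)\le f_S(\Pi\mathcal W)$.

(i) We may assume $\kappa=\kappa(S)<\infty$. Put $s_i=\lambda_{\min}(S_iS_i^T)^{1/2}$. Let

$$\mathcal W=\sum_{a=1}^ru_a^{(1)}\otimes\dots\otimes u_a^{(N)},$$

where the factors are columns of $N$ independent Haar orthogonal matrices. Each unfolding has $r$ singular values equal to one. Hence

$$r\sum_is_i\le f_S(\mathcal W)\le f_S(\Pi\mathcal W)\le\kappa\sqrt n\,\|\Pi\mathcal W\|_F\sum_is_i.$$

The second moment matrix of $\mathcal W$ is $rn^{-N}I$. Squaring and taking expectations gives $r^2/(\kappa^2n)\le rM/n^N$.

(ii) We may assume $1\le M\le J$. Put $s=\max_i\|S_i\|_F$. Some row of some $S_i$ has norm at least $s/\sqrt J$, so there is a coordinate tensor $\mathcal W$ with $f_S(\mathcal W)\ge s/\sqrt J$. By rotation invariance,

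$$\Pi\mathcal W=\alpha\mathcal W+\sqrt{\alpha(1-\alpha)}\,\xi.$$

Here $\mathbb E\alpha=M/(nJ)$, and $\xi$ is independent of $\alpha$ and uniform on the unit sphere of $\mathcal W^\perp$. We have $\mathbb E\|\xi_{\langle i\rangle}S_i\|_F^2\le ns^2/(nJ-1)$, and so

$$\mathbb Ef_S(\xi)\le\frac{Nns}{\sqrt{nJ-1}}\le N\sqrt{2n}\,f_S(\mathcal W).$$

It follows that

$$\frac{\mathbb Ef_S(\Pi\mathcal W)}{f_S(\mathcal W)}\le\frac M{nJ}+N\sqrt{\frac{2M}J}\le2N\sqrt{\frac MJ}.$$

Markov's inequality gives the claim.

(iii) Say that only $S_1$ is nonzero, and fix a unit vector $u$. If $M<J$, there is $z\ne0$ with $\mathscr A(u\otimes z)=0$. Note that $f_S(u\otimes x)=\|S_1^Tx\|_2$. If $S_1^Tz=0$, uniqueness fails. Otherwise some coordinate vector $x$ satisfies $\langle S_1^Tx,S_1^Tz\rangle\ne0$. Then one of $\pm u\otimes z$ is a strict descent direction at the rank-one tensor $u\otimes x$. □

Let $M^*(n,r,\kappa)$ be the least $M$ for which some pair with $\kappa(S)\le\kappa$ makes (LTR) and (WLTP) equivalent.

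**Corollary 6.2.** *For $1\le\kappa\le(n/r)^{(N-2)/2}$,*

$$\frac{rn^{N-1}}{\kappa^2}\le M^*(n,r,\kappa)\le C_N\frac{rn^{N-1}}{\kappa^2}.$$

*For fixed $r$ and $N$, $M^*(n,r,\kappa)$ is of order $n+n^{N-1}/\kappa^2$ for all $\kappa\ge1$.*

*Proof.* Combine Theorems 4.2 and 6.1(i). In the stated range, $nr^{N-1}\le rn^{N-1}/\kappa^2$. Also $M^*\ge n$, because $\mathscr A$ must be injective on the tensors supported on one fiber. □

**Remark.** Theorem 5.5 of [23] asserts that a tensor RIP with a constant independent of $n$ makes (LTR) and (LTP) equivalent. This cannot hold as stated for $N\ge3$. That RIP is attained with $O(nr+r^N)$ measurements [15], whereas Theorem 6.1(i) requires $rn^{N-1}$. The conflict is also visible from [12]. The proof in [23] applies the tensor RIP to tensors for which only one unfolding is known to have low rank. Theorems 4.1 and 5.3 give equivalence with linearly many measurements after changing the weights and using isometries of a matching structure.

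## 7 Conclusions

We showed that a sum of $N$ weighted nuclear norms can be equivalent to low-n-rank tensor recovery with a number of designed measurements linear in $n$. We determined the order of the number of measurements in terms of the condition number $\kappa$ of the weights, for $\kappa\le(n/r)^{(N-2)/2}$, and for all $\kappa$ when $r$ is fixed. For a fixed tensor, the relaxation needs no more measurements than the number of degrees of freedom.

For simultaneous recovery of all tensors, our bound $O(nr^2+r^N)$ can exceed the degrees of freedom by a factor of order $r$. We do not know whether (WLTP) can attain $O(nr+r^N)$.
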